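# DEGENERATE VERTICES OF FOUR-DIMENSIONAL POLYTOPES: THE EXACT EXPONENT 3/2 FOR POLYNOMIALLY BOUNDED INTEGER DATA

Claude

*Autonomous unpublished manuscript*

**Abstract:** After $m$ cuts, an outer-approximation polytope in $R^4$ can have order $m^2$ vertices. We prove that a 4-polytope with $m$ facets, given by integer inequalities with coefficients of absolute value at most $U$, has only $O_\varepsilon(m^{3/2}U^\varepsilon)$ degenerate vertices, for every $\varepsilon>0$. If the polytope is simple, the same bound holds for its non-quadrilateral 2-faces. For $U$ polynomial in $m$, the exponent $3/2$ is exact in both cases. This settles, for such data, a conjecture of Erickson and the exponent in a question of Ziegler.

**Keywords.** Canonical DC Optimization. Outer Approximation. Degenerate Vertex. Four-Dimensional Polytope.

## 1. INTRODUCTION

The canonical DC problem reads

$$\text{minimize } f(x)\quad\text{subject to } x\in D\setminus \operatorname{int}G, \tag{1}$$

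where $f$ is linear and $D,G\subset R^n$ are convex. The methods of Tuy [2] and Toan [1] enclose the relevant part of $D$ in a polytope, refine it by cuts, and update its vertex set after every cut. Toan identifies the growth of this set as the practical obstacle.

At a vertex lying on exactly $n$ facets, the edges needed for the update are obtained by dropping one facet at a time. At a *degenerate* vertex, which lies on more facets, this rule fails. Two questions therefore arise. How many vertices can be degenerate? What does a very large vertex set look like?

In $R^3$, a polytope with $m$ facets has $O(m)$ vertices. The first hard case is $R^4$, where it can have order $m^2$. The standard example is a product of two polygons. It has no degenerate vertices, and nearly all its 2-faces are quadrilaterals.

We prove that every 4-polytope with integer data polynomial in $m$ has at most $m^{3/2+o(1)}$ degenerate vertices. If it is simple, it has at most $m^{3/2+o(1)}$ non-quadrilateral 2-faces. Both exponents are attained. For real data the bounds depend on a condition number, and we do not remove this dependence. The results concern the structure of the polytopes, and no running time is claimed.

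Section 2 recalls the known bounds. Section 3 describes a splitting procedure and proves the counting theorem on which everything rests. Section 4 derives the main result, and Section 5 gives matching examples.

## 2. THE KNOWN BOUNDS

Throughout, $P\subset R^4$ is a full-dimensional polytope with $m$ facets. The letter $K$ denotes absolute constants, which may change from line to line.

**Definition:** A vertex of $P$ is *degenerate* if it lies on at least five facets, and $P$ is *simple* if it has no such vertex. Let $\nu$ be the least positive volume of a simplex spanned by five vertices of $P$. The *condition number* of $P$ is

$$\Delta=\operatorname{vol}(P)/\nu\ \ge 1 .$$

By the Upper Bound Theorem [3], $P$ has $O(m^2)$ faces. Under polarity, degenerate vertices become non-simplex facets. Erickson asked how many such facets a 4-polytope with $m$ vertices can have, and conjectured that the number cannot be of order $m^2$ (see [4, 6]). Ziegler asked whether a simple 4-polytope can have more than $O(m)$ non-quadrilateral 2-faces (see [6]). Examples with order $m\log m$ non-simplex facets were given in [5]. Nevo, Santos and Wilson then proved the following.

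**Theorem 1** ([6]). *There are 4-polytopes with $m$ facets and $\Omega(m^{3/2})$ degenerate vertices. There are simple 4-polytopes with $m$ facets and $\Omega(m^{3/2})$ triangular 2-faces.*

**Remark**

- We know of no published upper bound of order below $m^2$ for either quantity, even for polynomially bounded integer data.
- Geometry and dimension both matter. Polyhedral 3-spheres can have quadratically many non-simplex facets [6], and so can 5-polytopes [4].
- The exponent $3/2$ occurs in two related problems. It bounds the total number of structural changes when $m$ halfspaces are intersected one at a time in $R^3$ [7]. It also appears in a lower bound for almost disjoint triangles in $R^3$ [8], a nonconvex relative of the systems below.

## 3. THE SPLITTING PROCEDURE

With each facet of $P$ we associate a *constraint*: a nonzero affine function that vanishes on the facet and is nonnegative on $P$. It may be multiplied by any positive number. Any three constraints are linearly independent, because no three vertices of a polar polytope are collinear. Hence, if three constraints have a common zero, their common zeros form a line.

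**Definition:** A *system* is a set $S$ of vertices of $P$, each carrying one *label* $(a,b,c)$ of three constraints that vanish there. We require that:

- two labels have at most one constraint in common;
- the sets $A,B,C$ of first, second and third entries, called the *families*, are pairwise disjoint.

The *weight* and the *volume* of $S$ are

$$w(S)=\sqrt{|A||B||C|},\qquad \operatorname{vol}S=\operatorname{vol}(\operatorname{conv}S).$$

Every subset of a system is a system, with its own families and weight.

We shall split a system into parts of much smaller volume while controlling their total weight. The division into nearly dependent and transversal triples, followed by rescaling, is modelled on the method of Bourgain and Guth [9]. The classes in Lemma 2 are a form of Macbeath regions, a standard tool of polytope approximation (see [10]).

**Lemma 1.**

a. *Given a hyperplane $H$ and $k$ constraints, at most $Kk$ vertices of $P$ lie in $H$ and are zeros of three of these constraints.*

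b. *If $\operatorname{vol}S=0$, then $|S|\le Kw(S)$.*

**Proof.** The $k$ constraints define in $H$ a polyhedron of dimension at most three. By Euler's formula it has at most $Kk$ faces of dimension at most one. Each vertex in question lies in such a face, and a line contains at most two vertices of $P$. This proves a.

For b, suppose that $A$ is the largest family. Part a gives $|S|\le K|A|$. A pair $(b,c)$ occurs in at most one label, so $|S|\le|B||C|$. Multiply the two inequalities. ∎

Now let $\operatorname{vol}S>0$ and $Q=\operatorname{conv}S$. By John's theorem [11] there are affine coordinates in which $Q$ lies between the balls of radii 1 and 4 about the origin. Scale every constraint so that $a(0)=1$. Then

$$|\nabla a|\le1,\qquad 0\le a\le5\ \text{ on } Q.$$

We call this the *normal position* of $S$. A subset $S'\subset S$ is *$\theta$-thin* if $\operatorname{vol}S'\le\theta\operatorname{vol}S$. For a nonzero affine function $u$ that is nonnegative on $Q$,

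$$u\le\theta\max_Q u\ \text{ on } S'\quad\Longrightarrow\quad S'\text{ is }K\theta\text{-thin}. \tag{2}$$

Indeed, we may assume that $\theta\le1/2$ and $S'\ne\emptyset$. Then $|\nabla u|\ge(\max_Qu)/16$, so $S'$ lies in a slab of width $16\theta$.

**Lemma 2.** *Let $S$ be in normal position, $S'\subset S$, $\kappa\in\{0,1\}$, $0<\delta<1$ and $\Lambda,J\ge1$. Suppose that each $a\in A$ has a list of at most $J$ affine functions positive on $Q$. Suppose also that for every label $(a,b,c)$ of $S'$, the list of $a$ contains a function $u$ with*

$$u/\Lambda\le b+\kappa c+\delta\le\Lambda u\quad\text{on }Q.$$

*Then $S'$ can be partitioned into $K\delta$-thin parts of total weight at most $K\Lambda^5\sqrt J\,w(S)$. The same holds with the roles of the families permuted.*

**Proof.** Call two positive affine functions $g,g'$ on $Q$ *close* if $g/2<g'<2g$ on $Q$. Among the functions $b+\kappa c+\delta$ coming from labels of $S'$, choose a maximal set $N$ in which no two are close.

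For $u$ positive on $Q$, put $\|g\|_u=\max_Q|g/u|$. This is a norm on the five-dimensional space of affine functions. For $R\ge1$, its ball of radius $R$ is covered by $KR^{10}$ sets of diameter at most $1/(4R)$. Two functions in one such set are close if both are at least $u/R$. Therefore

$$|\{g\in N:\ u/R\le g\le Ru\text{ on }Q\}|\le KR^{10}. \tag{3}$$

Assign each vertex of $S'$ to some $g\in N$ close to its function $b+\kappa c+\delta$. Then $0\le b\le2g$ on $Q$. We can thus divide the vertices assigned to $g$ into at most $K$ parts, so that within each part any two second entries satisfy $\|b-b'\|_g\le1/4$. Denote all the resulting parts by $S_i$, and their families by $A_i,B_i,C_i$.

At a vertex assigned to $g$ we have $g<2\delta$, whereas $g(0)>1/2$. By (2), every part is $K\delta$-thin.

If $a\in A_i$, the function $g$ of this part is within a factor $2\Lambda$ of a function on the list of $a$. By (3), $a$ belongs to at most $KJ\Lambda^{10}$ of the sets $A_i$.

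Next take any $b\in B_i$ and $c\in C_i$, not necessarily from the same label. Some label of $S_i$ has the form $(a',b',c)$. Since $|b-b'|\le g/4$, we get

$$g/4\le b+\kappa c+\delta\le4g\quad\text{on }Q.$$

By (3), each pair $(b,c)$ belongs to at most $K$ of the products $B_i\times C_i$. The Cauchy–Schwarz inequality now gives

$$\sum_i w(S_i)\le\Big(\sum_i|A_i|\Big)^{1/2}\Big(\sum_i|B_i||C_i|\Big)^{1/2}\le K\Lambda^5\sqrt J\,w(S).\qquad ∎$$

**Definition:** Let $0<\eta\le1/12$. An *$\eta$-chart* for $S$ is a choice of affine coordinates $(\tau,\xi)\in R\times R^3$ in which every constraint of the $i$-th family, $i=1,2,3$, is a positive multiple of

$$\xi_i+\langle\alpha,\xi\rangle+\beta\tau+\beta_0,\qquad|\alpha|\le\eta. \tag{4}$$

Here $\alpha,\beta,\beta_0$ depend on the constraint.

This notion does not refer to normal position, and an $\eta$-chart for $S$ serves for all subsets of $S$. Consequently, the cost of obtaining a chart with very small $\eta$ will be paid only once in the induction.

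Define

$$\Gamma(S)=\Big\{x:\ \min_{a\in A}a(x)=\min_{b\in B}b(x)=\min_{c\in C}c(x)=0\Big\}.$$

This set contains $S$ and does not depend on the scaling of the constraints.

**Lemma 3.** *In an $\eta$-chart for $S$, the set $\Gamma(S)$ is the graph of a continuous piecewise affine map $\tau\mapsto\xi(\tau)$. If $|\beta|\le\eta$ in (4) for all constraints of $S$, then the derivative $\xi'$ has total variation at most $K$.*

**Proof.** For fixed $\tau$, the three equations take the form $\xi=F_\tau(\xi)$, where $F_\tau$ has Lipschitz constant at most $\sqrt3\eta<1/2$. They have a unique solution, which is continuous in $\tau$. Its graph is covered by the finitely many lines $a=b=c=0$ with $(a,b,c)\in A\times B\times C$. So the solution is piecewise affine.

Let $d$ be the jump of $\xi'$ at a breakpoint. Some constraint of the $i$-th family vanishes along the piece to the left, and it is nonnegative along the piece to the right. Hence $d_i+\langle\alpha,d\rangle\ge0$, and $d_i\ge-\eta|d|$. It follows that

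$$d_1+d_2+d_3\ \ge\ |d_1|+|d_2|+|d_3|-6\eta|d|\ \ge\ |d|/2.$$

Thus the total variation of $\xi'$ is at most twice the total increase of $\xi_1'+\xi_2'+\xi_3'$. If all $|\beta|\le\eta$, then $|\xi'|\le\sqrt3\eta(|\xi'|+1)$ on every piece. So $|\xi'|\le1$, and this increase is bounded. ∎

**Lemma 4.** *Let $S$ have an $\eta$-chart, and scale its constraints as in (4). Let $v,v'\in S$, and let $(a,b,c)$ be the label of $v$. Suppose that each of $a,b,c$ vanishes at two vertices of $S$ whose $\tau$-coordinates enclose $\tau(v')$. Then $s=a+b+c$ satisfies*

$$s(v')\le24\eta\max_Q s.$$

**Proof.** Put $\bar s=\max_Qs$. By (4), there is a matrix $Z$ of norm at most 2 such that $\xi-Z(a,b,c)^T$ is an affine function of $\tau$ alone. Let $a'$ be the first entry of the label of $v'$. Subtracting the expressions (4) for $a'$ and $a$, we obtain

$$a'-a=\ell(\tau)+r,\qquad |r|\le4\eta\bar s\ \text{ on }Q,$$

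where $\ell$ is affine.

At the two vertices where $a$ vanishes we have $a'\ge0$, so $\ell\ge-4\eta\bar s$ there. This inequality then holds at the intermediate value $\tau(v')$. Since $a'(v')=0$, we get $a(v')\le8\eta\bar s$. The same argument applies to $b$ and $c$. ∎

We can now describe the splitting. Each step includes its justification.

**PROCEDURE**

**Initialization.** Given $0<\varepsilon\le1$, put

$$\delta_1=e^{-M/\varepsilon},\quad\delta_2=e^{-(M/\varepsilon)^2},\quad\delta_3=e^{-(M/\varepsilon)^3},\quad\eta=e^{-(M/\varepsilon)^4}, \tag{5}$$

where $M$ is a large absolute constant chosen below. Let $S$ be a system of positive volume, and bring it to normal position. With each label associate the triangle with corners $\nabla a,\nabla b,\nabla c$.

**Step 1.** Take the vertices whose triangle has a side of length at most $\delta_1$. Divide them into three groups according to that side.

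If the side joins $\nabla a$ and $\nabla b$, then $|a-b|\le4\delta_1$ on $Q$. Apply Lemma 2 with $\kappa=0$, $\delta=\delta_1$, $\Lambda=5$ and the one-element list $\{a+\delta_1\}$. Treat the other two groups symmetrically.

**Step 2.** Among the remaining vertices, take those whose triangle has an altitude at most $\delta_2$. The shortest altitude has its foot on the longest side. Form three groups according to the corner opposite that side.

If this corner is $\nabla a$, then for some $t\in[0,1]$,

$$|a-(1-t)b-tc|\le4\delta_2\quad\text{on }Q.$$

All sides have length between $\delta_1$ and 2, and $\delta_2\le\delta_1/2$. Hence both $t$ and $1-t$ are at least $\delta_1/4$. Apply Lemma 2 with $\kappa=1$, $\delta=\delta_2$, $\Lambda=17/\delta_1$ and the list $\{a+\delta_2\}$. Treat the other groups symmetrically.

**Step 3.** At each remaining vertex $v$, every one of the three gradients has distance at least $\delta_2/5$ from the linear span of the other two. To see this, write $\nabla a=t\nabla b+t'\nabla c+e$. All three gradients have scalar product $-1$ with $v$, so $|1-t-t'|\le4|e|$. The altitude from $\nabla a$ is therefore at most $5|e|$.

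Put $\zeta=1/12$ if $S$ has an $\eta$-chart, and $\zeta=\eta$ otherwise. Use a grid in $R^{12}$ to partition the remaining vertices into at most $K(\delta_2\zeta)^{-12}$ groups. Choose the mesh so that, within a group, gradients of the same family differ by at most a sufficiently small constant times $\delta_2\zeta$.

In each group, take one label $(a_0,b_0,c_0)$ as the coordinates $\xi$. Let $\tau$ be the orthogonal projection onto the line $\xi=0$, measured by length. By the distance estimate above, the coefficients of any vector $e$ in the basis $\nabla\xi_1,\nabla\xi_2,\nabla\xi_3,\nabla\tau$ are at most $K|e|/\delta_2$ in absolute value. So we have a $\zeta$-chart for the group, with the following properties:

- (4) holds in the normal scaling, with $|\beta|\le\zeta$;
- on $Q$, the coordinate $\tau$ ranges over an interval of length at most 8.

If $S$ has no $\eta$-chart, output these groups as *charted parts* and terminate. Otherwise perform Step 4 on each group $S'$.

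**Step 4.** Write $\Gamma(S')$ as $\gamma(\tau)=(\tau,\xi(\tau))$ in the chart of Step 3. By Lemma 3, at most $K/\delta_3$ points divide the range of $\tau$ on $Q$ into open intervals on which $\xi'$ varies by at most $\delta_3$. Include the endpoints of the range among these points. Call the open intervals *windows*, and place the vertices of $S'$ according to their $\tau$-coordinates.

Call a window *long* if it contains a vertex such that each constraint in its label also occurs in a label in an earlier window and in a label in a later window.

a. Each dividing point carries at most one vertex. Output that vertex as a part of volume zero.

b. Output the vertices of each long window as one part.

This part is $K\eta$-thin. Indeed, by Lemma 3, $\Gamma(S')$ is a continuous graph both in the present chart and in the $\eta$-chart inherited from $S$. The two charts therefore order its points in the same way, up to reversal. Apply Lemma 4 in the inherited chart, with $v$ the vertex that makes the window long and $v'$ any vertex in the window. Then use (2).

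c. Every other vertex has a constraint in its label for which the vertex's window is the first or the last window in which that constraint occurs. Form three groups according to the family of this constraint. We treat the group in which it is $a$. The other two are symmetric.

Fix a window $I$ containing vertices, and a point $\tau_0\in I$ at which $\gamma$ is differentiable. Consider the tangent line

$$\lambda(\tau)=\gamma(\tau_0)+(\tau-\tau_0)\gamma'(\tau_0).$$

Let $h$ be a constraint in the label of a vertex in $I$. The function $h\circ\gamma$ is nonnegative and has a zero in the open interval $I$. Its left derivative at that zero is nonpositive, and its right derivative is nonnegative. Its derivative varies by at most $2\delta_3$ on $I$, so $|(h\circ\gamma)'|\le2\delta_3$ there. Consequently,

$$|h(\lambda(\tau(x)))|\le K\delta_3\qquad(x\in Q). \tag{6}$$

For each label $(a,b,c)$ in $I$, choose $u=\mu b+\mu'c$ so that the coefficients of $\xi_2$ and $\xi_3$ in $u$ both equal 1. By (4), $\mu,\mu'\in[1/2,2]$. Let $t$ be the coefficient of $\xi_1$ in $u$. Put $\tilde\xi(x)=\xi(x)-\xi(\lambda(\tau(x)))$, where $\xi$ denotes the coordinate map. Then (6) gives

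$$|u-(t\tilde\xi_1+\tilde\xi_2+\tilde\xi_3)|\le K\delta_3\quad\text{on }Q.$$

Let $u_0,u_1$ be the functions with the least and the greatest $t$ in this window. Every $u$ from the window is then within $K\delta_3$ of a convex combination of $u_0$ and $u_1$ on $Q$. Also, $0\le u_0,u_1\le20$ on $Q$. It follows that $b+c+\delta_3$ is within a factor $K$ on $Q$ of one of the functions

$$u_0+2^{-j}u_1+\delta_3,\qquad 2^{-j}u_0+u_1+\delta_3,\qquad 0\le j\le\lceil\log_2(1/\delta_3)\rceil. \tag{7}$$

Give each $a$ the list of functions (7) belonging to its first and last windows. Apply Lemma 2 with $\kappa=1$, $\delta=\delta_3$, $\Lambda=K$ and $J=K\log(1/\delta_3)$. This ends the procedure.

The following table lists all parts other than the charted ones. The constants $K$ in it do not depend on $M$ or $\varepsilon$.

| Step | Thinness $\theta$ | Total weight divided by $w(S)$, at most |
|---|---|---|
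| 1 | $K\delta_1$ | $K$ |
| 2 | $K\delta_2$ | $K\delta_1^{-5}$ |
| 4c | $K\delta_3$ | $K\delta_2^{-12}\log(1/\delta_3)$ |
| 4a, 4b | $K\eta$ | $K\delta_2^{-12}\delta_3^{-1}$ |

**Theorem 2.** *For every system $S$ in $P$ and every $0<\varepsilon\le1$,*

$$|S|\le\exp(K\varepsilon^{-4})\,\Delta^{\varepsilon}\sqrt{|A||B||C|}.$$

**Proof.** By (5), we can fix $M$ so large that in every row of the table $\theta<1$, and $\theta^\varepsilon$ times the last entry is at most $1/8$. The thin parts $S_i$, with thinness $\theta_i$, then satisfy

$$\sum_i\theta_i^\varepsilon\,w(S_i)\le\tfrac12w(S). \tag{8}$$

The total weight of all parts, including the charted ones, is at most $Ww(S)$, where $W=\exp(K\varepsilon^{-4})$.

Systems of volume zero are covered by Lemma 1b. Let $K_0$ be the constant there. For a system of positive volume put

$$\Phi(S)=(\operatorname{vol}S/\nu)^\varepsilon,\qquad\text{so that}\qquad 1\le\Phi(S)\le\Delta^\varepsilon.$$

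First consider systems that have an $\eta$-chart. We show by induction on $|S|$ that

$$|S|\le K_1\Phi(S)w(S),\qquad K_1=2K_0W. \tag{9}$$

For such a system the procedure outputs only thin parts. They are proper subsets of $S$, and they inherit its $\eta$-chart. By induction and (8), the parts of positive volume contain at most $\frac12K_1\Phi(S)w(S)$ vertices. The parts of volume zero contain at most $K_0Ww(S)$ vertices. Adding these bounds proves (9).

Next we prove the same bound for all systems of positive volume, with $K_2=2(K_0+K_1)W$ in place of $K_1$. Again use induction on $|S|$. The three kinds of parts contribute as follows:

- thin parts of positive volume, at most $\frac12K_2\Phi(S)w(S)$, by (8);
- parts of volume zero, at most $K_0Ww(S)$;
- charted parts of positive volume, at most $K_1W\Phi(S)w(S)$, by (9).

The sum is at most $K_2\Phi(S)w(S)$. Since $K_2\le\exp(K\varepsilon^{-4})$, the theorem follows. ∎

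## 4. DEGENERATE VERTICES AND TWO-DIMENSIONAL FACES

**Theorem 3.** *Let $P$ be a 4-polytope with $m$ facets and condition number $\Delta$. For $0<\varepsilon\le1$ put*

$$N_\varepsilon=\exp(K\varepsilon^{-4})\,\Delta^\varepsilon\,m^{3/2}.$$

a. *$P$ has at most $N_\varepsilon$ degenerate vertices.*

b. *If $P$ is simple, it has at most $N_\varepsilon$ non-quadrilateral 2-faces. Moreover, at all but $N_\varepsilon$ vertices, the four facets can be named $a,a',b,b'$ so that the 2-faces $ab,ab',a'b,a'b'$ are quadrilaterals, as in a product of polygons.*

**Proof.** Label vertices of $P$ one at a time with unordered triples of constraints vanishing there. Require that no vertex is labelled twice and that two triples share at most one constraint. Stop when no further vertex can be labelled, and let $T$ be the number of labels.

Colour the constraints independently and uniformly with three colours. A label receives all three colours with probability $2/9$. So some colouring yields a system with at least $2T/9$ vertices. By Theorem 2,

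$$T\le\exp(K\varepsilon^{-4})\Delta^\varepsilon m^{3/2}.$$

It therefore suffices to bound each quantity in the theorem by $KT$.

Let $E$ be the set of the $3T$ pairs contained in labels. Call a vertex *plain* if it is unlabelled and no two intersecting pairs of $E$ vanish there.

Suppose that $a$ belongs to $d_a$ pairs of $E$. Apply Lemma 1a to the hyperplane $a=0$ and to $a$ together with its $d_a$ partners. It shows that two of these pairs vanish simultaneously at no more than $Kd_a$ vertices. Since $\sum_a d_a=6T$, all but $KT$ vertices are plain.

At a plain vertex, the pairs of $E$ form a matching on the vanishing constraints. Since the labelling cannot be extended, every triple of these constraints contains a matched pair. This is impossible for five or more constraints. For four constraints, it forces the matching to be perfect. In particular, plain vertices are nondegenerate, which proves a.

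Now let $P$ be simple, with $f_0$ vertices. It has $2f_0$ edges and hence, by Euler's relation, $f_0+m$ two-dimensional faces. Each is defined by a pair of constraints. Call it *light* if that pair is not in $E$.

There are at least $f_0-3T$ light faces. A plain vertex lies on exactly four of them, and any other vertex on at most six. Writing $|F|$ for the number of vertices of $F$, we get

$$\sum_{F\text{ light}}(|F|-4)\le KT. \tag{10}$$

Let $ab$ be a light face with only plain vertices. Let $c_1,\dots,c_r$ be the constraints defining its edges, in cyclic order. The pairs of $E$ form a perfect matching on each set $\{a,b,c_i,c_{i+1}\}$. Thus the $c_i$ are matched alternately to $a$ and to $b$, and $r$ is even.

Every light triangle therefore has a vertex that is not plain, so there are at most $KT$ light triangles. These give the only negative terms in (10). Since $|F|\le5(|F|-4)$ for $|F|\ge5$, we conclude that

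$$\sum_{F\text{ light},\ |F|\ne4}|F|\le KT.$$

At most $3T$ faces are not light, so the first assertion of b follows. The second holds at every plain vertex that lies on no light non-quadrilateral face. ∎

**Corollary.** *Let $U\ge2$ and $N=m^{3/2}\exp\big(K(\log U)^{4/5}\big)$.*

a. *If $P$ is given by inequalities whose coefficients and right-hand sides are integers in $[-U,U]$, then Theorem 3 holds with $N$ in place of $N_\varepsilon$.*

b. *A 4-polytope with $m$ vertices, all integer points of $[-U,U]^4$, has at most $N$ non-simplex facets.*

*In particular, these bounds are $O_\varepsilon(m^{3/2}U^\varepsilon)$ for every $\varepsilon>0$. They are $m^{3/2+o(1)}$ when $U$ is polynomial in $m$.*

**Proof.** By Cramer's rule, the coordinates of a vertex of $P$ have numerators and a common denominator of absolute value at most $24U^4$. Hence $\nu\ge\frac1{24}(24U^4)^{-5}$ and $\operatorname{vol}P\le(48U^4)^4$, so $\Delta\le KU^{36}$. Taking $\varepsilon=(1+\log\Delta)^{-1/5}$ gives a.

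For b, let $o$ be the average of five affinely independent vertices. The inequalities $\langle5(p-o),x\rangle\le1$, one for each vertex $p$, define a polar polytope. They have integer data bounded by $10U$. Apply a. ∎

## 5. EXTREMAL EXAMPLES

It remains to check that the exponent $3/2$ occurs with polynomially bounded integer data. The following examples are an explicit integer form of the Aztec-diamond construction of [6].

Let $q\ge3$. On the plane with coordinates $(x,y)$, define

$$\varphi_s(x,y)=y-8sx+16q^2s^2,\qquad s=0,\dots,q-1.$$

For integers $k$ with $|k|\le q$, let $p_{s,k}$ be the integer point determined by

$$x=4q^2s+2qk-k|k|,\qquad\varphi_s(p_{s,k})=|k|.$$

For $d=s'-s\ne0$, direct calculation gives

$$\varphi_s(p_{s',k})=|k|+8d(2qk-k|k|)+16q^2d^2\ \ge\ 8q^2|d|. \tag{11}$$

In the coordinates $(x,\varphi_s)$, the points with first index $s$ form a strictly convex chain with slopes in $[-1,1]$. Each of them has a strictly supporting line for this chain, with slope at most $5/4$ in absolute value. At the abscissa of $p_{s',k}$, this line has height at most

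$$q+\tfrac54(4q^2|d|+2q^2)<8q^2|d|.$$

By (11), all $q(2q+1)$ points are vertices of their convex hull $\Pi$. Also, every $\varphi_s$ is nonnegative on $\Pi$.

For $0<r\le q$, apply $q^2$ cuts to the product $\Pi\times\Pi$:

$$P(r)=\{(p,p')\in\Pi\times\Pi:\ \varphi_s(p)+\varphi_t(p')\ge r\ \text{ for all } s,t\}.$$

By (11), the left sides of two different cuts have sum greater than $2q$ at every vertex of $\Pi\times\Pi$, and hence on the whole product. So the closed caps removed by the cuts are pairwise disjoint.

Cut $(s,t)$ removes the vertex $(p_{s,0},p_{t,0})$ and gives a facet. Every facet of the product survives, because all $\varphi_t$ exceed $q$ at the average of the vertices of $\Pi$. Thus $P(r)$ has $m=5q^2+2q$ facets.

**Example 1.** Take $r=q$. Every vertex $(p_{s,k},p_{t,l})$ with $|k|+|l|=q$ survives and lies on five facets. So $P(q)$ has at least $4q^3$ degenerate vertices.

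**Example 2.** Take $r=q-\frac12$. No cut passes through a vertex of the product, so $P(r)$ is simple. For $i,j\ge0$ with $i+j=q-2$, consider the quadrilateral

$$[p_{s,i},p_{s,i+1}]\times[p_{t,j},p_{t,j+1}].$$

Cut $(s,t)$ removes exactly three of its corners and leaves a triangle. Allowing both signs of the two indices, we obtain at least $4q^2(q-1)$ triangular 2-faces.

In both examples the inequalities can be written with integers of size $O(q^7)=O(m^{7/2})$, and the counts are of order $m^{3/2}$. Together with the Corollary, this shows that $3/2$ is the exact exponent in both problems for polynomially bounded integer data. We have not determined whether the same exponent holds for arbitrary real data.

## REFERENCES

1. **N. T. Toan.** *A Modification of Tuy's Algorithm for Canonical DC Programming Problem.* Tạp chí Tin học và Điều khiển học 14, no. 1 (1998), p. 34–39.

2. **H. Tuy.** *Canonical DC Programming Problem: Outer Approximation Methods Revisited.* Oper. Res. Lett. 18 (1995), p. 99–106.

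3. **P. McMullen.** *The Maximum Numbers of Faces of a Convex Polytope.* Mathematika 17 (1970), p. 179–184.

4. **J. Erickson.** *New Lower Bounds for Convex Hull Problems in Odd Dimensions.* SIAM J. Comput. 28 (1999), p. 1198–1214. See also *Degenerate Facets of Polytopes*, jeffe.cs.illinois.edu/open/comb.html.

5. **M. Joswig, G. M. Ziegler.** *Neighborly Cubical Polytopes.* Discrete Comput. Geom. 24 (2000), p. 325–344.

6. **E. Nevo, F. Santos, S. Wilson.** *Many Triangulated Odd-Dimensional Spheres.* Math. Ann. 364 (2016), p. 737–762. arXiv:1408.3501.

7. **S. R. Allen, L. Barba, J. Iacono, S. Langerman.** *Incremental Voronoi Diagrams.* Discrete Comput. Geom. 58 (2017), p. 822–848.

8. **Gy. Károlyi, J. Solymosi.** *Almost Disjoint Triangles in 3-Space.* Discrete Comput. Geom. 28 (2002), p. 577–583.

9. **J. Bourgain, L. Guth.** *Bounds on Oscillatory Integral Operators Based on Multilinear Estimates.* Geom. Funct. Anal. 21 (2011), p. 1239–1295.

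10. **R. Arya, S. Arya, G. D. da Fonseca, D. M. Mount.** *Optimal Bound on the Combinatorial Complexity of Approximating Polytopes.* ACM Trans. Algorithms 18 (2022). arXiv:1910.14459.

11. **F. John.** *Extremum Problems with Inequalities as Subsidiary Conditions.* Studies and Essays Presented to R. Courant, Interscience, New York, 1948, p. 187–204.
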